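# Nonseparating parallel geodesics characterize locally symmetric spaces of nonnegative curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhu's analysis of a Nesterov-type method on the Grassmann manifold rests on the fact that two geodesics with parallel initial velocities are never farther apart than their initial points. We determine all complete Riemannian manifolds that have this property for the Levi-Civita connection: they are exactly the locally symmetric spaces of nonnegative sectional curvature. It is enough to assume the property for nearby initial points and before the first conjugate point, and this range cannot be shortened by any fixed factor. No compactness, homogeneity or curvature bound is assumed. As a consequence, the property fails for the canonical metric on the Stiefel manifold $\mathrm{St}(n,p)$ when $2\le p\le n-2$, and for every Riemannian metric on $\mathrm{St}(n,2)$ when $n\ge5$ is odd.

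**Keywords:** parallel transport, symmetric space, conjugate point, holonomy, Grassmann manifold, Stiefel manifold

**Mathematics Subject Classification** 53C24 · 53C35 · 53C22 · 90C48

## 1 Introduction

Let $\mathcal M$ be a complete connected smooth Riemannian manifold. This paper is about the inequality

$$\mathrm{dist}\big(\exp_x(w),\ \exp_y(P^{y\leftarrow x}w)\big)\le \mathrm{dist}(x,y),\qquad w\in T_x\mathcal M, \tag{1}$$

where $P^{y\leftarrow x}$ is Levi-Civita parallel transport along a minimizing geodesic. It says that two points taking the same step do not move apart.

The accelerated gradient method of Ghadimi and Lan [6] applies one gradient at two different points, and its analysis tracks the distance between the resulting iterates. In Euclidean space this uses only that translations are isometries. To carry the analysis over to the Grassmann manifold, Zhu [16, Lemma 2] proved (1) there, for iterates lying in suitable normal balls, and recovered the Euclidean constants. His proof is a computation with matrix exponentials. It leaves a natural question: **on which manifolds is (1) true?**

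Two sufficient conditions are classical. In nonnegative curvature, the second Rauch theorem [5] gives the infinitesimal form of (1) up to the first focal point, that is, for $\|w\|\le\pi/2$ on the unit sphere. Mangoubi and Smith [9] use this comparison to couple geodesic random walks. On a symmetric space of nonnegative curvature, (1) holds for all $w$ because the Jacobi equation has constant coefficients. For a use of this formula in optimization, see [1]. We know of no converse beyond the necessity of nonnegative curvature.

The closest rigidity results concern rank one. Shankar, Spatzier and Wilking [12] proved that a complete simply connected manifold with curvature at most $1$, on which every unit speed geodesic has a conjugate point at time $\pi$, is a compact rank one symmetric space. A recent preprint [10] reaches that conclusion for closed manifolds whose injectivity radius equals their diameter. Inequality (1) prescribes neither an upper curvature bound nor a common conjugate or cut distance, and it holds on spaces of every rank.

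Our main result, Theorem 3, answers the question. Suppose that (1) holds whenever $t\mapsto\exp_x(tw)$, $0\le t\le1$, has no conjugate point and $y$ is close enough to $x$. Then $\mathcal M$ is locally symmetric with nonnegative curvature, and so (1) holds without restriction. The main new step is that the hypothesis makes the first conjugate time invariant under parallel transport. The holonomy theorem then reduces the problem to a constant conjugate time. In that case we construct the totally geodesic spheres needed to apply a theorem of Berger.

Section 2 fixes notation and states the two rigidity theorems that we quote. Section 3 puts (1) in infinitesimal form, and Section 4 proves the characterization. Section 5 treats the Stiefel manifold and the sharpness of the hypothesis, and Section 6 concludes.

## 2 Preliminaries

Throughout, $d=\dim\mathcal M\ge2$, since dimension one is trivial. The unit tangent bundle is $S\mathcal M$, with fibres $S_x\mathcal M$.

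### 2.1 The differential of the geodesic flow

For $w\in T_x\mathcal M$ put

$$\gamma_w(t)=\exp_x(tw),\qquad \varphi(w)=\gamma_w'(1),\qquad \bar w=-\varphi(w).$$

The involution $w\mapsto\bar w$ is called *reversal*. We write $R_w=R(\cdot,w)w$ and $\tilde R_w=R_{\varphi(w)}$.

The velocity of a curve $w(s)\in T_{x(s)}\mathcal M$ is identified with the pair $(x',\nabla_sw)$. Then $d\varphi_w$ sends $(J(0),J'(0))$ to $(J(1),J'(1))$ for every Jacobi field $J$ along $\gamma_w$. It preserves the form $\omega((\xi,\zeta),(\xi',\zeta'))=\langle\zeta,\xi'\rangle-\langle\xi,\zeta'\rangle$. Hence, in blocks,

$$\Phi:=d\varphi_w=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad \Phi^{-1}=\begin{pmatrix}D^\top&-B^\top\\-C^\top&A^\top\end{pmatrix}. \tag{2}$$

Multiplying these matrices, and reversing time in the Jacobi equation, we get

$$D^\top A-B^\top C=I,\quad A^\top C=C^\top A,\quad A(\bar w)=D(w)^\top,\quad B(\bar w)=B(w)^\top. \tag{3}$$

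Each block maps $T_x\mathcal M$ to $T_{\exp_x w}\mathcal M$ and depends smoothly on $w$. For $K\in T_wT\mathcal M$, let $\nabla_K$ denote the derivative given by the Levi-Civita connection at both ends.

Moving in the direction $(w,0)$ replaces the segment $[0,1]$ of $\gamma_w$ by $[s,s+1]$. The Jacobi equation in a parallel frame therefore gives

$$\nabla_{(w,0)}A=C+BR_w,\qquad \nabla_{(w,0)}B=D-A. \tag{4}$$

Moving in the direction $(0,w)$ rescales time, which gives

$$\nabla_{(0,w)}\Phi=\begin{pmatrix}C&D-B\\C-\tilde R_wA&-\tilde R_wB\end{pmatrix}. \tag{5}$$

**Lemma 1** *The form $\Gamma_K(K_1,K_2):=\omega((\nabla_K\Phi)K_1,\Phi K_2)$ is symmetric in $K_1,K_2$. If $B(w)u=0$, then for every $K\in T_wT\mathcal M$,*

$$(\nabla_K\Phi)(0,u)=(\nabla_{(0,u)}\Phi)K. \tag{6}$$

*Proof.* The symmetry follows by differentiating $\omega(\Phi K_1,\Phi K_2)=\omega(K_1,K_2)$.

Take a family $w(a,b)$, with base points $x(a,b)$, such that $\partial_aw=K$ and $\partial_bw=(0,u)$ at the origin. Regarding $\partial_aw$ and $\partial_bw$ as pairs, we have

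$$\nabla_b\partial_aw-\nabla_a\partial_bw=(0,\ R(\partial_bx,\partial_ax)w).$$

This vanishes at the origin, where $\partial_bx=0$. The same is true for the family $\tilde w=\varphi(w)$, because the $b$-derivative of its base point is $Bu=0$. Now differentiate $\partial_a\tilde w=\Phi\,\partial_aw$ in $b$, differentiate $\partial_b\tilde w=\Phi\,\partial_bw$ in $a$, and subtract. □

### 2.2 Conjugate times, holonomy and Blaschke manifolds

Let $\ell(w)\in(0,\infty]$ be the first positive time conjugate to $0$ along $\gamma_w$. Then $\ell(cw)=\ell(w)/c$ for $c>0$. The condition $\ell(w)\ge1$ means that the index form of $\gamma_w|_{[0,1]}$ is nonnegative, so it is invariant under reversal.

The next lemma is a version, with moving base point, of a result of Itoh and Tanaka [7]. We include a short proof.

**Lemma 2** *If $\mathcal M$ has nonnegative curvature, then $\min\{\ell,N\}$ is locally Lipschitz on $S\mathcal M$ for every $N>0$.*

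*Proof.* Work in a small coordinate ball of $S\mathcal M$, on which $\ell\ge a>0$. Using parallel frames, regard the index forms $I_v$ as forms on $\mathbb R^d$-valued functions. Their coefficients are Lipschitz in $v$, uniformly on $[0,2N]$.

Let $l=\ell(v)\le N$ and $0<\delta\le a$. Choose a Jacobi field $J$ with $J(0)=J(l)=0$ and $\|J'(l)\|=1$, and extend it by zero to $[0,l+\delta]$. Let $\psi$ be piecewise linear, with values $0,-J'(l),0$ at $0,l,l+\delta$. The field $Z=J+\frac\delta2\psi$ is bounded uniformly in $v$ and $\delta$, and

$$I_v(Z,Z)\le-\delta+\frac{\delta^2}{4}\Big(\frac1l+\frac1\delta\Big)\le-\frac\delta2.$$

Thus $I_{v'}(Z,Z)\le-\delta/2+c|v-v'|$ with a uniform constant $c>0$. On a smaller ball we may take $\delta=3c|v-v'|$, which yields $\ell(v')\le\ell(v)+3c|v-v'|$. Exchanging $v$ and $v'$ finishes the proof. □

We use de Rham's decomposition theorem and the following two results.

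**Theorem 1 (Berger [2], Simons [13])** *If the holonomy group of a simply connected Riemannian manifold is irreducible and is not transitive on the unit sphere, then the manifold is locally symmetric.*

A closed manifold is a *Blaschke manifold* if its injectivity radius equals its diameter.

**Theorem 2 (Berger [3], as stated in [12, Theorem 2.3])** *Let $\mathcal M$ be a simply connected Blaschke manifold. Suppose that, for any two points at maximal distance, the union of the minimizing geodesics joining them is a totally geodesic submanifold. Then $\mathcal M$ is a compact rank one symmetric space.*

Theorem 2 combines a Berger–Kazdan inequality with the computation of the volume of Blaschke manifolds; see [11, Section 2] and the references there. The preprint [10] gives its own treatment of the quaternionic volume and removes the hypothesis of total geodesy. We will verify that hypothesis, so the published statement suffices.

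## 3 The nonseparation property

The rigidity argument uses only the following infinitesimal form of (1). Norms of linear maps are operator norms.

**Assumption 1** *$\|A(w)\|\le1$ for every $w\in T\mathcal M$ with $\ell(w)>1$.*

If $w(s)$ is parallel along a curve $c(s)$, then

$$\frac{d}{ds}\exp_{c(s)}(w(s))=A(w(s))\,c'(s). \tag{7}$$

Hence (1), for a fixed $w$ and all $y$ near $x$, implies $\|A(w)\|\le1$.

At the first conjugate point this inequality is forced to be an equality. For $\ell(w)=1$, put $E(w)=\ker B(w)$ and $\tilde E(w)=\ker B(w)^\top$. These spaces have the same positive dimension, and $E(w)\perp w$.

**Lemma 3** *Suppose that Assumption 1 holds. Then $\mathcal M$ has nonnegative curvature. If $\ell(w)=1$, then $\|A\|\le1$ and $\|D\|\le1$ at $w$, and $A$ and $D$ restrict to the same isometry $u\mapsto\tilde u$ of $E$ onto $\tilde E$. Moreover,*

$$A^\top\tilde u=D^\top\tilde u=u,\qquad Cu\in\tilde E\qquad(u\in E). \tag{8}$$

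*Proof.* The curvature statement follows from $\|A(tw)\xi\|^2=\|\xi\|^2-t^2\langle R_w\xi,\xi\rangle+O(t^3)$.

Let $\ell(w)=1$. Continuity gives $\|A\|\le1$, and reversal gives $\|D\|\le1$. For $u\in E$ put $\tilde u=Du$. Then $\Phi(0,u)=(0,\tilde u)$, so (2) gives $B^\top\tilde u=0$ and $A^\top\tilde u=u$. Consequently $\|u\|\le\|\tilde u\|\le\|u\|$.

If $\|T\|\le1$ and $\|Tz\|=\|z\|$, then $T^\top Tz=z$. Applying this to $D$ and to $A^\top$ gives $D^\top\tilde u=u$ and $Au=\tilde u$. Finally, $B^\top Cu=D^\top Au-u=0$ by (3). □

## 4 Rigidity

### 4.1 Invariance of the first conjugate time

We now differentiate the equalities of Lemma 3 along the set $\{\ell=1\}$. The multiplicity $\dim E$ may jump there, so we work at density points.

**Lemma 4** *Suppose that Assumption 1 holds. Then $\ell$ is invariant under parallel transport along every piecewise smooth curve.*

*Proof.* Partition the open set $\{v\in S\mathcal M:\ell(v)<\infty\}$ into Borel sets according to the value of $\dim E(\ell(v)v)$. Call $w=\ell(v)v$ *regular* if $\ell$ is differentiable at $v$ and $v$ is a density point of its own part. By Lemma 2 and the theorems of Rademacher and Lebesgue, almost every $v$ in this open set gives a regular point. Let $\mathcal C_k$ be the set of regular points with $\dim E=k$.

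Fix $w=\ell(v)v\in\mathcal C_k$ and put $H=\ker d\ell_w$. Since $d\ell(0,w)=-1$, this is a hyperplane complementary to $(0,w)$. It is the image of the differential of $v\mapsto\ell(v)v$. By density, every $K\in H$ is, in coordinates, a limit of quotients $(w_j-w)/\varepsilon_j$ with $w_j\in\mathcal C_k$ and $\varepsilon_j\downarrow0$. Therefore *an identity between smooth sections that holds on $\mathcal C_k$ can be differentiated at $w$ in every direction of $H$*.

Fix a unit vector $u\in E(w)$. Extend it smoothly near $w$, apply the spectral projection of $B^\top B$ belonging to its $k$ smallest eigenvalues, and normalize. This gives a smooth unit section $U$ with $U(w)=u$. By Lemma 3, on $\mathcal C_k$ near $w$ it satisfies

$$BU=0,\qquad \|AU\|=\|DU\|=1,\qquad A^\top AU=U. \tag{9}$$

*Step 1: first derivatives.* For every $K\in T_wT\mathcal M$,

$$d\ell(K)=-\langle(\nabla_KB)u,\tilde u\rangle. \tag{10}$$

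Indeed, for $K\in H$ we differentiate $BU=0$ and pair with $\tilde u\in\ker B^\top$, so both sides vanish. For $K=(0,w)$ both sides equal $-1$ by (5).

Next differentiate the two norms in (9). Using (8) and $\langle\nabla_KU,u\rangle=0$, we obtain

$$\langle(\nabla_KA)u,\tilde u\rangle=0,\qquad \langle(\nabla_KD)u,\tilde u\rangle=0\qquad(K\in H). \tag{11}$$

The second equality holds for all $K$, because $(\nabla_{(0,w)}D)u=-\tilde R_wBu=0$.

*Step 2: $C$ vanishes on $E$.* By (4) and (10), $d\ell(w,0)=-\langle(D-A)u,\tilde u\rangle=0$. So we may take $K=(w,0)$ in (11), which gives $\langle Cu,Au\rangle=0$. This holds for every $u\in E$, and $A^\top C$ is symmetric. Hence $CE\perp AE=\tilde E$. Together with (8) and (3), this yields

$$Cu=0,\qquad C^\top\tilde u=A^\top Cu=0. \tag{12}$$

The argument applies at every regular point. Thus $CU=0$ on $\mathcal C_k$ near $w$.

*Step 3: a vertical derivative.* We now have $\Phi(u,0)=(\tilde u,0)$. By Lemma 1 and Step 1, for every $K$,

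$$\Gamma_{(0,u)}((u,0),K)=\Gamma_{(0,u)}(K,(u,0))=\Gamma_K((0,u),(u,0))=\langle(\nabla_KD)u,\tilde u\rangle=0.$$

As $\omega$ is nondegenerate,

$$(\nabla_{(0,u)}A)u=0,\qquad(\nabla_{(0,u)}C)u=0. \tag{13}$$

*Step 4: horizontal derivatives.* Put $\alpha=d\ell(0,u)$, so that $K=(0,u+\alpha w)$ lies in $H$, and let $h=\nabla_KU$. Equations (5), (12) and (13) give

$$(\nabla_KA)u=0,\qquad(\nabla_KC)u=-\alpha\tilde R_w\tilde u.$$

Differentiating $CU=0$, we find $Ch=\alpha\tilde R_w\tilde u$. Pairing with $\tilde u$ and using (12) gives $\alpha\langle\tilde R_w\tilde u,\tilde u\rangle=0$. Since $\tilde R_w$ is positive semidefinite, $\alpha\tilde R_w\tilde u=0$, and so $Ch=0$.

By (3), $D^\top Ah=h$. Both factors have norm at most one. Hence $\|Ah\|=\|h\|$, and $A^\top Ah=h$. Differentiating the last identity in (9) gives

$$(\nabla_KA)^\top\tilde u+A^\top(\nabla_KA)u+A^\top Ah=h,$$

so $(\nabla_KA)^\top\tilde u=0$. By (5) and (12), also $(\nabla_{(0,u)}A)^\top\tilde u=0$. Finally, (10) and the first component of (6) show that, for every $\xi$,

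$$d\ell(\xi,0)=-\langle(\nabla_{(\xi,0)}B)u,\tilde u\rangle=-\langle(\nabla_{(0,u)}A)\xi,\tilde u\rangle=0.$$

*Step 5: integration.* Let $\xi$ be a compactly supported vector field on $\mathcal M$. The flow of its lift $(\xi,0)$ to $S\mathcal M$ is parallel transport along the integral curves of $\xi$. By Step 4 and the homogeneity of $\ell$, the locally Lipschitz function $\min\{\ell,N\}$ has derivative zero along this lift almost everywhere. By Fubini's theorem it is constant on almost every orbit, and by continuity on every orbit.

Short geodesic arcs are integral curves of such fields, and $N$ is arbitrary. This proves the lemma for broken geodesics. The general case follows by approximation. □

### 4.2 The case of a constant conjugate time

In this subsection $\ell\equiv1$ on $S\mathcal M$. For $v\in S_x\mathcal M$ put $L(v)=\mathbb Rv\oplus E(v)$. Let $\Pi(v)$ be the orthogonal projection onto $L(v)$, and let $F(v)$ be the unit sphere of $L(v)$. The restriction $f_x$ of $\exp_x$ to $S_x\mathcal M$ has differential $B(v)|_{v^\perp}$, with kernel $E(v)$.

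As in [12], we start from the geodesics of least multiplicity. There the totally geodesic spheres come from the upper curvature bound, whereas here they come from Lemma 3.

**Lemma 5** *Suppose that Assumption 1 holds and $\ell\equiv1$ on $S\mathcal M$. Then $\dim E$ is constant, and the component through $v$ of the fibre of $f_x$ is $F(v)$. For $z\in S_x\mathcal M$, $y\in F(z)$ and $\nu\perp z$,*

$$B(y)\,(\nabla_{(0,\nu)}\Pi)(z)\,y=B(z)\nu. \tag{14}$$

*Proof.* Let $k\ge1$ be the least value of $\dim E$, and let $\mathcal U\subset S\mathcal M$ be the open set where it is attained. A *leaf* is a connected component of a fibre of $f_x|_{\mathcal U\cap S_x\mathcal M}$. By (3), reversal preserves $\mathcal U$. It therefore maps leaves diffeomorphically onto leaves.

Near $v\in\mathcal U$, the map $f_x$ is a submersion onto a submanifold of dimension $d-1-k$. By the Gauss lemma, reversal takes the leaf of $v$, near $v$, into the unit normal sphere of this submanifold at $f_x(v)$. That sphere has dimension $k$. Since reversal is an involution, every leaf is locally a great $k$-sphere. The leaf of $v$ is thus open in $F(v)$. Being closed in $\mathcal U\cap S_x\mathcal M$, it is a component of $F(v)\cap\mathcal U$.

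Let $y$ and $z$ lie in one leaf. Take a curve $z(s)$ in $S_x\mathcal M$ with $z(0)=z$ and $z'(0)=\nu$, and put $\Pi_s=\Pi(z(s))$. Join $z$ to $y$ by a path in the leaf, project it by $\Pi_s$ and normalize. For small $s$ we get a path in $F(z(s))\cap\mathcal U$ that starts near $z(s)$. Its endpoint $y(s)=\Pi_sy/\|\Pi_sy\|$ therefore lies in the leaf of $z(s)$. Since $y'(0)=\Pi_0'y\perp L(z)$, differentiating $f_x(y(s))=f_x(z(s))$ gives (14).

By continuity, (14) also holds for $y$ in the closure of the leaf. Letting $\nu$ vary shows that $B(y)|_{y^\perp}$ has rank at least $d-1-k$, so $y\in\mathcal U$. Each leaf is therefore closed, and is a whole great sphere.

The differential of reversal along a leaf is $-D|_E$, which is an isometry by Lemma 3. A bijective isometry between unit spheres preserves antipodes, so $\overline{-v}=-\bar v$. This says that $\gamma_v'(-1)=\gamma_v'(1)$. Hence $\gamma_v$ has period $2$ for all $v$ in the open set $\mathcal U$, and so do the normal Jacobi fields along these geodesics.

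For $v\in\mathcal U$, a conjugate time $t\in(1,2)$ would give a conjugate time $t-2\in(-1,0)$, contrary to $\ell(-v)=1$. So $\gamma_v|_{[0,3/2]}$ has Morse index $k$. The index is lower semicontinuous, and for every unit vector $v$ it is at least $\dim E(v)$. Thus $\mathcal U$ is closed. Since $S\mathcal M$ is connected, $\mathcal U=S\mathcal M$. □

**Lemma 6** *Under the hypotheses of Lemma 5, suppose also that $\mathcal M$ is simply connected. Then $\mathcal M$ is a compact rank one symmetric space.*

*Proof.* We verify the hypotheses of Theorem 2.

*Step 1: $\mathcal M$ is a Blaschke manifold.* This is the argument of Allamigeon and Warner; see [14] and [4, Chapter 5]. The leaves are compact components of the fibres of a map of constant rank. They therefore fibre $S_x\mathcal M$ over a closed manifold $\mathcal B$, and $f_x$ induces an immersion $\iota:\mathcal B\to\mathcal M$. By Lemma 5, reversal identifies $S_x\mathcal M$ with the unit normal bundle of $\iota$.

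Glue the open unit ball of $T_x\mathcal M$ to the open unit normal disc bundle of $\iota$ by $tv\sim(1-t)\bar v$ for $0<t<1$. The result is a closed connected manifold. The two exponential maps define a map from it to $\mathcal M$. This map is a local diffeomorphism on the ball because $\ell\equiv1$, and along the zero section because $\iota$ is an immersion. It is thus a covering, and hence a diffeomorphism.

It follows that the injectivity radius and the diameter both equal $1$. It also follows that the minimizing geodesics from $x$ to a point at distance $1$ correspond to a single leaf $F$. Their union $\Sigma$ is an embedded sphere of dimension $k+1$.

*Step 2: the Jacobi equation preserves $E$.* Let $U$ be a local section of the smooth bundle $E$ over $S\mathcal M$. Differentiating $BU=0$ with (4) gives

$$B\nabla_{(v,0)}U=(A-D)U=0.$$

Thus $E(\gamma'(t))$ and $L(\gamma'(t))$ are parallel along every unit speed geodesic $\gamma$.

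The section $AU$ takes values in $\tilde E(v)=E(\bar v)$, which is therefore also parallel along the geodesic flow. So its derivative $CU+BR_vU+A\nabla_{(v,0)}U$ lies in $\tilde E$. By Lemma 3 the first and third terms lie in $\tilde E$, so the second does too. But $\tilde E=(\operatorname{im}B)^\perp$, and therefore $BR_vU=0$. This proves that $R_vE(v)\subset E(v)$.

*Step 3: $\Sigma$ is totally geodesic.* Let $q=\gamma_v(t)$ with $v\in F$ and $0<t<1$, and put $y=\gamma_v'(t)$. By Step 2, Jacobi fields with $J(0)=0$ and $J'(0)\in E(v)$ stay in $E(\gamma_v')$. Hence $T_q\Sigma=L(y)$. Moreover $T\Sigma$ is parallel along $\gamma_v$, so the second fundamental form satisfies $\mathrm{II}(y,\cdot)=0$. By Lemma 5, $L(z)=T_q\Sigma$ for every unit vector $z\in T_q\Sigma$.

Fix such a $z$. Let $c$ be the geodesic of $\Sigma$ with $c'(0)=z$, and put $\nu=\mathrm{II}(z,z)$. For small $s$, the projection onto $T_{c(s)}\Sigma$ is $\Pi(c'(s))$. Its derivative at $0$ is $\nabla_{(z,\nu)}\Pi$, which equals $\nabla_{(0,\nu)}\Pi$ by Step 2. Applying this derivative to $y$ gives

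$$(\nabla_{(0,\nu)}\Pi)(z)\,y=\mathrm{II}(z,y)=0.$$

Now (14) gives $B(z)\nu=0$. So $\nu\in E(z)\subset T_q\Sigma$, and since $\nu$ is normal, $\nu=0$. Thus $\mathrm{II}$ vanishes away from the two poles of $\Sigma$, and everywhere by continuity. □

### 4.3 The characterization

**Theorem 3** *For a complete connected Riemannian manifold $\mathcal M$, the following are equivalent.*

1. *$\mathcal M$ is locally symmetric and has nonnegative sectional curvature.*
2. *For every piecewise smooth curve $c$ from $x$ to $y$, with parallel transport $P_c$, and every $w\in T_x\mathcal M$,*
$$\mathrm{dist}(\exp_x(w),\exp_y(P_cw))\le\mathrm{length}(c).$$
3. *For every $x$ and every $w\in T_x\mathcal M$ with $\ell(w)>1$, inequality (1) holds for all $y$ sufficiently close to $x$.*

*Proof.* Under statement 1, the curvature is parallel along $\gamma_w$. In a parallel frame, $A(w)=\cos\sqrt{R_w}$, so $\|A(w)\|\le1$ for all $w$. Integrating (7) gives statement 2, which clearly implies statement 3.

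Assume statement 3. Then Assumption 1 holds, and the curvature is nonnegative by Lemma 3. Assumption 1 concerns only Jacobi fields. It therefore passes to the universal cover and to each of its de Rham factors, and it is unchanged by scaling the metric.

Suppose that some irreducible factor $\mathcal M'$ is not locally symmetric. By Theorem 1, any two unit vectors of $\mathcal M'$ are related by parallel transport. By Lemma 4, $\ell$ is constant on $S\mathcal M'$.

This constant is finite. Indeed, $\mathcal M'$ is not flat, so $\langle R_ve,e\rangle>0$ for some unit vectors $v,e$. Let $e(t)$ be the parallel extension of $e$ along $\gamma_v$. Since the curvature is nonnegative, the index form on $[-T,T]$ is negative on $\cos(\pi t/2T)\,e(t)$ for large $T$.

After rescaling, $\ell\equiv1$ on $S\mathcal M'$. Lemma 6 shows that $\mathcal M'$ is symmetric, a contradiction. So every factor is locally symmetric, and so is $\mathcal M$. □

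## 5 Consequences and sharpness

### 5.1 The Grassmann and Stiefel manifolds

The Grassmann manifold is symmetric with nonnegative curvature, so it satisfies (1) without any restriction to normal balls. The Stiefel manifold behaves differently.

**Corollary 1** *Statement 3 of Theorem 3 fails for the canonical metric on $\mathrm{St}(n,p)$ if $2\le p\le n-2$. It fails for every Riemannian metric on $\mathrm{St}(n,2)$ if $n\ge5$ is odd.*

*Proof.* Write $\mathfrak{so}(n)=\mathfrak h\oplus\mathfrak m$, where $\mathfrak h=\mathfrak{so}(n-p)$ is the lower right block and $\mathfrak m=\mathfrak h^\perp$. Fix $v\in\mathfrak m$ and put $\Lambda z=\frac12[v,z]_{\mathfrak m}$. The canonical metric is normal homogeneous. By [8, Chapter X], $\Lambda$ is the difference between the Levi-Civita and canonical connections in the direction $v$, the tensor $R$ is parallel for the canonical connection, and

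$$\langle(R_v+\Lambda^2)z,z\rangle=\|[v,z]_{\mathfrak h}\|^2.$$

If $\nabla R=0$, then $\Lambda$ annihilates $R$ as a derivation. Since $\Lambda v=0$, it then commutes with $R_v$. It must therefore preserve $\ker(R_v+\Lambda^2)=\{z:[v,z]_{\mathfrak h}=0\}$.

Put $e_{ij}=e_ie_j^\top-e_je_i^\top$, and take $v=e_{12}+e_{1,p+1}$ and $z=e_{2,p+2}$. Then $[v,z]=e_{1,p+2}\in\mathfrak m$, whereas $[v,\Lambda z]_{\mathfrak h}=-\frac12e_{p+1,p+2}\ne0$. So the metric is not locally symmetric.

For odd $n\ge5$, the manifold $\mathrm{St}(n,2)$ is a simply connected real cohomology sphere of dimension $2n-3\ge7$, with $H_{n-2}=\mathbb Z/2$. By Wolf [15], a compact simply connected symmetric space that is a real cohomology sphere is a sphere or the five-dimensional space $SU(3)/SO(3)$. Hence $\mathrm{St}(n,2)$ carries no locally symmetric metric. □

**Remark 1** The corollary concerns Levi-Civita transport. For $Q\in O(n)$ and $\mathfrak A,\mathfrak B\in\mathfrak m$, the canonical connection transports $Q\mathfrak B$ to $Qe^{\mathfrak A}\mathfrak B$. The curve $s\mapsto Qe^{s\mathfrak A}e^{\mathfrak B}$, $0\le s\le1$, has length $\|\mathfrak A\|$, so the analogue of (1) does hold on $\mathrm{St}(n,p)$ for this transport. This is the mechanism of Zhu's proof, and his Stiefel algorithm uses the Cayley version of this transport. By Corollary 1, Levi-Civita transport would lose the inequality even if it could be computed exactly.

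### 5.2 The range of step lengths

**Proposition 1** *Let $0<\varepsilon<1$, and let the sectional curvature of $\mathcal M$ lie in $[1-\varepsilon,1]$. Then (1) holds for all $x,y$ and all $w$ with*

$$\|w\|\le T_\varepsilon:=\pi-2\arctan\sqrt\varepsilon .$$

*Proof.* Let $J$ be a normal Jacobi field along a unit speed geodesic $\gamma$, with $\|J(0)\|=1$ and $J'(0)=0$. In a parallel frame,

$$J(t)=\cos t\,J(0)+\int_0^t\sin(t-s)\,(I-R_{\gamma'(s)})J(s)\,ds.$$

Let $\mu$ be the maximum of $\|J\|$ on $[0,T_\varepsilon]$, attained at $t$. Then $\mu\le|\cos t|+\varepsilon(1-\cos t)\mu$. Since $\cos t\ge-\frac{1-\varepsilon}{1+\varepsilon}$, the number $1-\varepsilon(1-\cos t)$ is positive and at least $|\cos t|$. Hence $\mu\le1$.

Tangential Jacobi fields with $J'(0)=0$ are parallel. So $\|A(w)\|\le1$ for $\|w\|\le T_\varepsilon$, and (7) gives the claim. □

On these manifolds $\ell\le\pi/\sqrt{1-\varepsilon}$ on $S\mathcal M$. So for any $\theta<1$, a nonround ellipsoid close enough to the unit sphere satisfies (1) for all steps up to $\theta$ times the conjugate distance. It is not locally symmetric. The range in statement 3 of Theorem 3 therefore cannot be reduced by any fixed factor.

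The antipodal quotient of such an ellipsoid has diameter close to $\pi/2$, and so satisfies (1) for every minimizing step. Thus the conjugate point in Theorem 3 cannot be replaced by the cut point either.

## 6 Conclusions

Among complete Riemannian manifolds, the inequality behind Zhu's exponential-based analysis characterizes the locally symmetric spaces of nonnegative curvature, and the rigidity sets in at the first conjugate point. This marks the limit of that inequality. It does not exclude convergence proofs on other manifolds that use bounded steps or larger constants.

Two questions are left open. One is whether the cut point suffices when $\mathcal M$ is simply connected. The other, suggested by Remark 1, is which manifolds satisfy (1) for some metric connection with torsion.
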